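# Two-sample tests of high dimensional mean vectors after outlier deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outliers are often deleted before two high-dimensional mean vectors are compared. We determine how this affects the random integration test of Jiang et al. (2024), including the Chen–Qin test, when a fixed fraction of each sample is deleted according to Euclidean distances within that sample. We assume an independent component model with well-conditioned covariance matrices and moments of all orders. The total sample size $N$ is of smaller order than the dimension $p$ or, for normal data, at most polynomial in $p$.

Deletion has two explicit effects. First, it shifts the null distribution. For normal data with proportional covariance matrices, keeping the least dispersed three quarters of each sample raises the limiting size of a 5% Chen–Qin test to 21%. Second, for skewed populations with different scales, deletion can create a weak, dense mean difference of one sign, which is the signal that random integration is designed to detect. With the published weights, the size then tends to 1 once $N/p^{1/4}\to\infty$.

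Both effects are governed by one number. When the same interval of distance ranks is kept in both samples, the test is asymptotically valid throughout the model if and only if equal fractions of innermost and outermost observations are deleted. For $N=O(p)$, a data-driven version of this rule also tolerates a positive fraction of gross outliers.

**Keywords:** High-dimensional mean; Outlier deletion; Random integration of the difference; Two-sample test

## 1. INTRODUCTION

High-dimensional data in genomics and imaging often contain aberrant observations, and it is common to remove them before testing. We consider two independent samples $\{X_{\ell i}:i=1,\dots,n_\ell\}$, $\ell=1,2$, of $p$-dimensional observations with means $\mu_\ell$ and unknown covariance matrices $\Sigma_\ell$. The problem is to test

$$H_0:\mu_1=\mu_2\quad vs\quad H_1:\mu_1\ne\mu_2. \tag{1.1}$$

Bai and Saranadasa (1996) and Chen and Qin (2010) introduced sum-of-squares tests for (1.1). Xu et al. (2016) observed that such tests can miss weak dense signals of a common sign. Jiang et al. (2024) addressed this with the random integration of the difference (RID), which adds a rank-one weight to a weighted Chen–Qin (CQ) statistic. Wang (2026) studied its finite-sample calibration. These results concern complete samples. In their breast cancer application, however, Jiang et al. (2024) first applied the outlier detector of Ro et al. (2015), which removed between 25% and 49% of each group. This raises the question of what the RID statistic tests once outliers have been deleted.

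In low dimensions the effect of deletion is well studied. Tukey and McLaughlin (1963) and Yuen (1974) used Winsorized variances to test trimmed means. Butler et al. (1993) and Lopuhaä (1999) obtained limit laws for distance-trimmed location estimators with $p$ fixed. Chen and Bien (2020) gave exact selective tests after outlier removal in normal linear regression, and Berenguer-Rico and Wilms (2021) showed that skewed errors can invalidate a heteroscedasticity test after removal. Karch (2023) documented inflated error rates in univariate group comparisons.

In high dimensions, robustness has mostly been sought by changing the statistic (Wang et al., 2015; Feng et al., 2016). Discarding points of atypical length is a preprocessing step in robust mean testing with identity covariance (Canonne et al., 2023), where it is tuned to spare the uncontaminated points. We know of no limit theorem for a high-dimensional sum-of-squares test after data-dependent deletion of a fixed fraction of the sample.

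This paper provides one. Under the model and growth conditions of Section 2.1, and for the Euclidean deletion rules of Section 2, we show the following.

- Deleting only outlying observations inflates the asymptotic size, even for normal data. We give the shift of the null distribution explicitly.
- With skewed data, deletion moves each mean along its skewness vector. In a class containing simulation models of Jiang et al. (2024), RID mistakes this for a signal once $N=n_1+n_2$ exceeds $p^{1/4}$ in order, whereas CQ does so only beyond $p^{1/2}$.
- Deleting as many inliers as outliers removes both effects, with no change to the statistic or critical value. In one dimension, by contrast, symmetric trimming requires a variance correction and generally changes the target under skewness.

Section 2 describes the deletion rules and states the results. Section 3 evaluates the limiting sizes, and Section 4 discusses limitations. All proofs are in the Supplementary Materials below.

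## 2. METHODOLOGY AND MAIN RESULTS

Integrating the squared projection of $\mu_1-\mu_2$ against a product density gives $(\mu_1-\mu_2)^\top W(\mu_1-\mu_2)$, where

$$W=B+aa^\top.$$

Here $a$ is the mean vector of the density and $B$ is its diagonal covariance matrix. The CQ test has $B=I$ and $a=0$. Jiang et al. (2024) use $a=2p^{-3/8}(1,\dots,1)^\top$.

Let $S_\ell$ index the retained observations of sample $\ell$, with mean $\bar X_\ell$ and sample covariance matrix $\hat\Sigma_\ell$. The RID statistic of the retained data is

$$\mathrm{RID}=(\bar X_1-\bar X_2)^\top W(\bar X_1-\bar X_2)-\sum_{\ell=1}^2\frac{tr(W\hat\Sigma_\ell)}{|S_\ell|}. \tag{2.1}$$

We use the variance estimator of Jiang et al. (2024), applied to centered samples so that it is location invariant. For distinct retained observations $i\in S_\ell$ and $j\in S_{\ell'}$, put

$$v_{ij}=(X_{\ell' j}-\bar X_{\ell'})^\top W(X_{\ell i}-\bar X_{\ell(i,j)}),$$

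where $\bar X_{\ell(i,j)}$ is the mean over $S_\ell$ without these observations. Let $\hat t_{\ell\ell'}$ be the average of $v_{ij}v_{ji}$ over all such pairs, and set

$$\hat\sigma^2=\sum_{\ell=1}^2\frac{2\hat t_{\ell\ell}}{|S_\ell|(|S_\ell|-1)}+\frac{4\hat t_{12}}{|S_1||S_2|},\qquad T=\frac{\mathrm{RID}}{\hat\sigma}.$$

The test rejects when $T\ge z_\vartheta$, the upper $\vartheta$ quantile of $\mathcal N(0,1)$.

A deletion rule is specified by constants $0<u_0\le1$ and $0\le u_-<u_+\le1$. It acts on one sample $X_1,\dots,X_n$, without reference to the other.

1. Choose a reference set $H$ of size $\lceil u_0n\rceil$ such that $\sum_{i,j\in H}\|X_i-X_j\|^2$ cannot be reduced by exchanging one member for one nonmember.
2. Give observation $i$ the score $d_i$, the average of $\|X_i-X_j\|^2$ over $j\in H\setminus\{i\}$.
3. Retain the observations whose scores have ranks in $(u_-n,u_+n]$.

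For $u_0=1$, the scores rank observations by distance from the sample mean. For $u_0<1$, the set $H$ may be the global minimizer, which is the least trimmed squares subset (Rousseeuw, 1984), or the output of any exchange algorithm. We also allow retaining $H$ itself, and count this as the rule with $u_-=0$ and $u_+=u_0$. Ordinary outlier deletion has $u_-=0$, while $u_->0$ also deletes inliers.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, with $\phi(\pm\infty)=0$. A rule enters our results through three numbers:

$$\gamma=u_+-u_-,\qquad \lambda=\frac{\phi\{\Phi^{-1}(u_+)\}-\phi\{\Phi^{-1}(u_-)\}}{\gamma},\qquad \pi=\frac{\{\min(u_0,u_+)-u_-\}_+}{u_0}.$$

Thus $\gamma$ is the retained fraction, $-\lambda$ is the mean normal score of the retained ranks, and $\pi$ is the limiting fraction of $H$ that is retained.

### 2.1 Asymptotic properties

We let $N,p\to\infty$ under the following conditions.

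**C1.** $X_{\ell i}=\mu_\ell+\Gamma_\ell Z_{\ell i}$, where $\Gamma_\ell$ is $p\times p$ and the eigenvalues of $\Sigma_\ell=\Gamma_\ell\Gamma_\ell^\top$ are bounded away from 0 and $\infty$. The $Z_{\ell i}$ are independent, and identically distributed within each sample. Their components are independent, with mean 0, variance 1, fourth moments bounded away from 1, and uniformly bounded moments of each order.

**C2.** $n_1/N$ converges to a limit in $(0,1)$.

**C3.** The diagonal entries of $B$ are bounded away from 0 and $\infty$, and $\|a\|^2=O(p^{1/4})$.

**C4.** Either (a) $N=o(p)$, or (b) the data are normal and $\log N=O(\log p)$.

**Remark 1** *Condition C1 is stronger than the model of Jiang et al. (2024). It covers their normal, chi-squared and gamma examples, but not their $t(5)$ example. Condition C3 covers their weights. A fixed, common and well-conditioned rescaling of the coordinates in the distances can be absorbed into $\Gamma_\ell$ and $W$.*

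The two samples may use different rules. Put $h_\ell=\gamma_\ell n_\ell$ and

$$s_\ell^2=\mathrm{Var}\,\|X_{\ell1}-\mu_\ell\|^2,\qquad \kappa_\ell=\frac{E\{(X_{\ell1}-\mu_\ell)\|X_{\ell1}-\mu_\ell\|^2\}}{s_\ell}.$$

The vector $\kappa_\ell$ is a version of the skewness vector of Móri et al. (1993). Define

$$\sigma^2=2\,tr\Big[\Big\{W\Big(\frac{\Sigma_1}{h_1}+\frac{\Sigma_2}{h_2}\Big)\Big\}^2\Big],\qquad b=\frac4\sigma\sum_{\ell=1}^2\frac{\lambda_\ell\pi_\ell\,tr(B\Sigma_\ell^2)}{s_\ell h_\ell},$$

$$\nu=(\mu_1-\lambda_1\kappa_1)-(\mu_2-\lambda_2\kappa_2),\qquad \Lambda=\frac{\nu^\top W\nu}{\sigma}.$$

**Theorem 1** *Under Conditions C1–C4, for arbitrary sequences $\mu_1,\mu_2$, we have $b=O(1)$ and*

$$T=G_N+b+\Lambda+o_P(1+\Lambda),\qquad G_N\xrightarrow{\mathscr D}\mathcal N(0,1).$$

*Consequently, $P(T\ge z_\vartheta)=\Phi(-z_\vartheta+b+\Lambda)+o(1)$.*

The shift $b$ comes from the roughly $\sqrt N$ observations whose scores lie near a cut point. At the upper cut point, those pointing in the same direction as the sampling error of the center are more likely to be kept. At the lower cut point they are more likely to be deleted.

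**Corollary 1** *Assume Conditions C1–C4 and $H_0$.*

*(i) If both rules have $u_-=0$ and $u_+<1$, then $\liminf P(T\ge z_\vartheta)>\vartheta$.*

*(ii) If the data are normal, $\Sigma_2$ is proportional to $\Sigma_1$, $B$ is a multiple of $I$, and both samples use the same rule, then $T\xrightarrow{\mathscr D}\mathcal N(2\lambda\pi,1)$.*

**Remark 2** *The constant in (ii) depends only on the rule. It is consistent with the theory for fixed $p$ (Butler et al., 1993). There, the limiting variance of the minimum covariance determinant mean exceeds its naive estimate by the factor $[\gamma/F_{p+2}\{F_p^{-1}(\gamma)\}]^2$, where $F_p$ is the $\chi^2_p$ distribution function. This factor is $1+2\lambda\sqrt{2/p}+o(p^{-1/2})$. It tends to 1, but at exactly the rate that a sum-of-squares test can detect.*

The second effect of deletion interacts with the rank-one weight.

**Corollary 2** *Assume Conditions C1–C3, $N=o(p)$, $H_0$, and $a=\alpha(1,\dots,1)^\top$. Suppose that $\Gamma_1$ has nonnegative entries, that $\Gamma_2=t\Gamma_1$ for a fixed positive $t\ne1$, and that all components of the $Z_{\ell i}$ have one fixed law with nonzero third moment. Let both samples use the same rule, with $\lambda\ne0$. Then all components of $\nu$ have the same sign, $\|\nu\|\asymp1$, and*

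$$\Lambda\asymp N(1+p\alpha^2)/\sqrt p.$$

*In particular, for $\alpha=2p^{-3/8}$ the size tends to 1 when $N/p^{1/4}\to\infty$. For $\alpha=0$ we have $\Lambda\to0$ when $N=o(p^{1/2})$.*

Thus, between the orders $p^{1/4}$ and $p^{1/2}$, deletion alone can produce a signal that RID finds and CQ misses. Scenario 1 of Jiang et al. (2024), with chi-squared or gamma components, is a model of this kind. Indeed, $\Sigma_1^{-1}$ there has nonpositive off-diagonal entries, so $\Sigma_1^{1/2}\propto\int_0^\infty(\Sigma_1^{-1}+x^2I)^{-1}dx$ has nonnegative entries.

### 2.2 Size and power under balanced deletion

Call a rule *balanced* if $u_-=1-u_+$. This is equivalent to $\lambda=0$.

**Corollary 3** *Let both samples use the same rule. The limiting size is at most $\vartheta$ for every sequence of models satisfying C1–C4 if and only if the rule is balanced. For a balanced rule, under C1–C4,*

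$$P(T\ge z_\vartheta)=\Phi\Big\{-z_\vartheta+\frac{(\mu_1-\mu_2)^\top W(\mu_1-\mu_2)}{\sigma}\Big\}+o(1). \tag{2.2}$$

Formula (2.2) is the power in Theorem 4 of Jiang et al. (2024) for samples of sizes $h_1$ and $h_2$. It concerns the original means, even if the populations differ in covariance and skewness.

Real outliers occupy the top ranks, so a rule balanced on the whole sample is unbalanced on its uncontaminated part. The following modification restores the balance automatically. Fix $\gamma\in[1/2,1)$, take $u_0=1/2$, and replace Step 3 by:

3′. Retain the $\lceil\gamma n\rceil$ observations whose scores have the smallest sample variance.

**Theorem 2** *Assume Conditions C1–C4 and $N=O(p)$. Add to sample $\ell$ a nonrandom number $k_\ell\ge0$ of points, whose distances from its original points all exceed four times the diameter of the original sample. The added points are otherwise arbitrary, provided the two enlarged samples are independent. Suppose that*

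$$\frac{k_\ell}{n_\ell+k_\ell}\le\frac16,\qquad \limsup\frac{k_\ell}{n_\ell+k_\ell}<1-\gamma.$$

*If Steps 1, 2 and 3′ are applied to each enlarged sample, then (2.2) holds with $h_\ell=\gamma(n_\ell+k_\ell)$.*

## 3. NUMERICAL ILLUSTRATION

Table 1 evaluates Corollary 1(ii) for two rules that delete only outlying observations. The entries are computed from the limit formula and are not simulation results. Every balanced rule has limiting size 0.05.

Table 1: Limiting shift and size at nominal level 0.05.

| Fraction deleted | Keep those nearest the sample mean: shift | Size | Keep the least dispersed subset: shift | Size |
|---|---|---|---|---|
| 5% | 0.21 | 0.075 | 0.22 | 0.077 |
| 10% | 0.35 | 0.098 | 0.39 | 0.105 |
| 25% | 0.64 | 0.156 | 0.85 | 0.213 |
| 40% | 0.77 | 0.192 | 1.29 | 0.361 |
| 50% | 0.80 | 0.199 | 1.60 | 0.480 |

Shifts of this magnitude can matter in practice. For chromosome 6, Jiang et al. (2024) deleted 45% and 40% of the two groups. The p-value in their Table 5 corresponds to $T=3.76$, against a Bonferroni critical value of 2.84. The margin of 0.92 is comparable to the shifts above. Our results do not show that this finding is spurious: their detector differs from our rules, they do not state whether it was applied within groups, and their data need not satisfy C1 and C4.

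## 4. DISCUSSION

Under our model, outlier deletion changes both the centering and the target of the RID test, and both changes are proportional to $\lambda$. In high dimensions the scores are approximately normal. Deleting both tails of the scores therefore cancels the two effects, and the only asymptotic cost is the smaller sample.

Several questions remain. The detector of Ro et al. (2015) estimates coordinate scales from the selected subset, and our proof does not cover that step. We have also not treated heavy tails, strong common factors, or non-normal data with $N$ comparable to $p$. Finally, Theorem 2 concerns gross outliers and gives no protection against contamination close to the bulk of the data.

## SUPPLEMENTARY MATERIALS

### S.1 Notation and a normal approximation

Constants $C$ may change from line to line. In the proofs, $u_0,u_-,u_+$ may depend on $N$, provided that $\gamma$ is bounded away from 0 and each of them is fixed at 0 or 1 or stays in a compact subset of $(0,1)$. By C4, we can fix $\delta\in(0,1/8]$ with $p\ge N^{4\delta}$ for large $N$.

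Write $Y=O_*(t)$ if $E|Y|^r\le C_rt^r$ for every $r\ge1$. Write $Y\prec t$, or $Y=O_\prec(t)$, if $Y=O_P(N^\epsilon t)$ for every $\epsilon>0$. For indexed variables, $\prec$ refers to the largest absolute value. By Markov's inequality, a uniform $O_*(t)$ bound on at most $N^2$ variables implies $\prec t$. "With high probability" means with probability tending to 1.

When treating one sample, we drop $\ell$ and subtract $\mu$, which leaves distances unchanged. For deterministic $v$ and $Q$, the inequalities of Whittle (1960) give

$$v^\top X=O_*(\|v\|),\qquad X^\top QX-tr(Q\Sigma)=O_*(\|Q\|_F). \tag{S.1}$$

With $A=\Gamma^\top\Gamma$, we have $s^2=2\sum_{k\ne l}A_{kl}^2+\sum_kA_{kk}^2(EZ_k^4-1)\asymp p$. The Cauchy–Schwarz inequality gives $\|\kappa\|\le C$. Also $\sigma\asymp\sqrt p/N$, so $b=O(1)$. Define

$$m=-\frac{\phi\{\Phi^{-1}(u_0)\}}{u_0}\kappa,\qquad V_i=X_i-m,\qquad \xi_i=\frac{\|V_i\|^2-E\|V_i\|^2}{s}.$$

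**Lemma 1** *Uniformly in $x$,*

$$|P(\xi\le x)-\Phi(x)|\le Cp^{-1/2},\qquad \|E(X1\{\xi\le x\})+\phi(x)\kappa\|\le Cp^{-1/2}.$$

*Proof.* We use Stein's method with the monotonicity argument of Shao and Zhang (2019) and Zhang (2022). Let $Z'$ be an independent copy of $Z$, and put $R_k=\sum_{l\ne k}A_{kl}Z_l$.

First, for polynomials $P_k$ with bounded degrees and coefficients,

$$\mathrm{Var}\sum_kt_kP_k(Z_k,Z_k',R_k)\le C\|t\|^2. \tag{S.2}$$

To see this, put $Y_j=\sum_{k\ne j}A_{kj}t_k\partial_3P_k$ and $\tilde t_j=|t_j|+\sum_kA_{kj}^2|t_k|$. Let $Y_j^0$ be $Y_j$ evaluated at $Z_j=0$. It is independent of $Z_j$ and equals $Y_j+O_*(\tilde t_j)$. By Taylor's formula, setting $Z_j=Z_j'=0$ changes the sum in (S.2) by $-Z_jY_j^0+O_*(\tilde t_j)$. Both $A$ and $(A_{kj}^2)$ have bounded operator norm, so $\sum_j(EY_j^2+\tilde t_j^2)\le C\|t\|^2$. The Efron–Stein inequality gives (S.2).

For a function $F$ of $Z$, let $F^{(k)}$ be its value with $Z_k$ replaced by $Z_k'$, and let $\nabla_kF=F-F^{(k)}$. With $y=\Gamma^\top m$,

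$$s\nabla_k\xi=A_{kk}(Z_k^2-Z_k'^2)+2(R_k-y_k)(Z_k-Z_k').$$

Define $D_k$ by

$$sD_k=A_{kk}(Z_k^2-Z_k'^2)+(R_k-2y_k)(Z_k-Z_k').$$

Then $\sum_kE(D_k\mid Z)=\xi$, and $D_k$ changes sign when $Z_k$ and $Z_k'$ are exchanged. Hence

$$E(\xi F)=\tfrac12\sum_kE(D_k\nabla_kF). \tag{S.3}$$

Let $f$ be the bounded solution of $f'(t)-tf(t)=1\{t\le x\}-\Phi(x)$. The functions $f$, $f'$ and $tf(t)$ are bounded by 1 in absolute value, and $tf(t)$ is increasing (Chen et al., 2011, Lemma 2.3). Also, $f$ increases up to $x$ and decreases afterwards. The function $\psi(t)=tf(t)-1\{t\le x\}$ is bounded and increasing, and its increments dominate those of $f'$. Therefore

$$|\nabla_kf(\xi)-f'(\xi)\nabla_k\xi|\le\nabla_k\xi\,\nabla_k\psi(\xi).$$

Take $L=1$, or $L=v^\top Z$ with $\|v\|=1$. Put $M_k=pD_k^2+L^2+(L^{(k)})^2$, which is symmetric in $(Z_k,Z_k')$ and satisfies $|D_kL|\le p^{-1/2}M_k$. Applying (S.3) to $Lf(\xi)$ gives

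$$E\{\xi Lf(\xi)\}=E\{Lf'(\xi)\Theta_1\}+E\{f(\xi)\Theta_2\}+\mathrm{Rem},$$

where $\Theta_1=\frac12\sum_kD_k\nabla_k\xi$, $\Theta_2=\frac12\sum_kD_k\nabla_kL$, and

$$|\mathrm{Rem}|\le\sum_kE|D_k\nabla_k\xi\nabla_kL|+p^{-1/2}\sum_kE\{M_k\nabla_k\xi\nabla_k\psi(\xi)\}.$$

The first sum is at most $Cp^{-1}\sum_k|v_k|\le Cp^{-1/2}$. By symmetry, the second sum equals $2E\{\psi(\xi)\sum_kM_k\nabla_k\xi\}$. This is $O(1)$, because the centered sums $\sum_kpD_k^2\nabla_k\xi$ and $\sum_k\nabla_k\xi$ have bounded variance by (S.2), and $\sum_kE|\nabla_k(L^2)\nabla_k\xi|\le C$.

By (S.3), $E\Theta_1=E\xi^2=1+O(p^{-1/2})$ and $E\Theta_2=E(\xi L)$. By (S.2), both have variance $O(1/p)$. Thus

$$E[L\{1\{\xi\le x\}-\Phi(x)\}]=-E(\xi L)Ef(\xi)+O(p^{-1/2}).$$

Taking $L=1$ proves the first assertion. Since $f$ has bounded variation, it follows that $Ef(\xi)=Ef(G)+O(p^{-1/2})$ for $G\sim\mathcal N(0,1)$. Multiplying the Stein equation by $G$ and integrating by parts gives $Ef(G)=\phi(x)$. Finally, $E(X\xi)=\kappa-2\Sigma m/s$, which proves the second assertion. ∎

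Let $c(u)$ be the lower $u$-quantile of $\xi$, with $c(0)=-\infty$ and $c(1)=\infty$. The *cut points* are $c_0=c(u_0)$ and $c_\pm=c(u_\pm)$. By Lemma 1, $c(u)=\Phi^{-1}(u)+O(p^{-1/2})$ for $u\in(0,1)$.

Under C4(b), the characteristic function of $\xi$ has modulus at most $\{1+t^2/(Cp)\}^{-p/4}\le\{1+t^2/(4C)\}^{-1}$ for $p\ge4$. Its density therefore converges uniformly to $\phi$. Under C4(a), the error in Lemma 1 is $o(N^{-1/2})$. In either case, an interval of length $q\ge N^{-1/2}$ has probability at most $Cq$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives, uniformly in $x<y$,

$$\begin{aligned}\#\{i:\xi_i\le c(u)\}&=un+O_P(\sqrt n),\\ \#\{i:x<\xi_i\le y\}&=n\{\Phi(y)-\Phi(x)+o(y-x)\}+O_P(\sqrt n).\end{aligned} \tag{S.4}$$

We compare $H$ and $S$ with

$$H^0=\{i:\xi_i\le c_0\},\qquad S^0=\{i:c_-<\xi_i\le c_+\}.$$

Put $\theta=E(X\mid c_-<\xi\le c_+)$ and $\theta^0=E(V1\{\xi\le c_0\})$. By Lemma 1, $\theta+\lambda\kappa$ and $\theta^0$ have norm $O(p^{-1/2})$. Under C4(b), both vanish by symmetry. In either case $\|\theta^0\|\le C\sqrt p/N$. Define $U_i=X_i-\theta$ and the centered vectors

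$$\zeta_i=U_i1\{i\in S^0\},\qquad \zeta_i^0=V_i1\{i\in H^0\}-\theta^0.$$

For any event $\mathcal E$, (S.1) and duality give $\|E(XX^\top1_{\mathcal E})-P(\mathcal E)\Sigma\|_F\le C$. Consequently,

$$\|E\zeta\zeta^\top-\gamma\Sigma\|_F+\|E\zeta^0\zeta^{0\top}-u_0\Sigma\|_F+\|E\zeta^0\zeta^\top-u_0\pi\Sigma\|_F\le C. \tag{S.5}$$

Define symmetric matrices with zero diagonals by

$$g_{ij}=V_i^\top V_j/s,\qquad w_{ij}=U_i^\top BU_j/\sqrt p\qquad(i\ne j).$$

The matrix $g$ is defined within each sample, and $w$ on the pooled sample. Write $1_J$ for the indicator vector of a set $J$. By (S.1), the bound on $\theta^0$, and Rosenthal's inequality conditional on $X_i$,

$$g_{ij},\,w_{ij}=O_*(1),\qquad (g1_{H^0})_i,\,(w1_{S^0})_i=O_*(\sqrt N). \tag{S.6}$$

### S.2 Localization of the selected sets

**Lemma 2** *For deterministic $q\ge N^{-1/2}$, let $\mathcal W$ consist of the observations whose $\xi_i$ is within $q$ of a finite cut point of their sample. The principal submatrices of $g$ and $w$ on $\mathcal W$ have operator norm $\prec N^{1-\delta}q$.*

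*Proof.* Fix $\epsilon>0$ and put $\Omega_i=E(B^{1/2}U_iU_i^\top B^{1/2}1\{i\in\mathcal W\})$. Hölder's inequality and (S.1) give $\|\Omega_i\|\le CqN^\epsilon$.

In the expansion of $E\,tr(w_{\mathcal W}^4)$, a term with four distinct indices equals $p^{-2}tr(\Omega_i\Omega_j\Omega_k\Omega_l)$, which is at most $Cp^{-1}q^4N^{4\epsilon}$. The other terms have two or three distinct indices. By Hölder's inequality, their total is at most $CN^{4\epsilon}(Nq)^3$. Hence

$$E\,tr(w_{\mathcal W}^4)\le CN^{4\epsilon}(Nq)^4(p^{-1}+N^{-1/2})\le CN^{4\epsilon}(N^{1-\delta}q)^4.$$

The argument for $g$ is identical. ∎

Put $\rho_i=\xi_i-2(g1_H)_i/(|H|-1)$. For $u\in(0,1)$, call a random set $J$ a *$u$-set* if

$$|J|-un\prec\sqrt N,\qquad \Big(\max_{i\in J}\rho_i-\min_{j\notin J}\rho_j\Big)_+\prec N^{-1}.$$

The only 0-set is the empty set, and the only 1-set is the whole sample. For $i\ne j$,

$$\|X_i-X_j\|^2=2E\|V\|^2+s(\xi_i+\xi_j-2g_{ij}).$$

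Thus $d_i/s$ equals $\rho_i+O_\prec(N^{-1})$ plus a term not depending on $i$. The exchange property in Step 1 gives $\rho_i\le\rho_j+2g_{ij}/(|H|-1)$ for $i\in H$ and $j\notin H$, so $H$ is a $u_0$-set. Every rule under consideration therefore has the form

$$S=J_+\setminus J_-,\quad\text{where }J_-\subset J_+\text{ and }J_\pm\text{ is a }u_\pm\text{-set}. \tag{S.7}$$

**Lemma 3** *We have $\rho_i-\xi_i\prec N^{-1/2}$. For $u\in(0,1)$, a $u$-set differs from $\{i:\xi_i\le c(u)\}$ only at indices with $\xi_i-c(u)\prec N^{-1/2}$, and hence in $O_\prec(\sqrt N)$ places.*

*Proof.* Suppose that $|H\triangle H^0|\prec Nq$, where $q=N^{-t}$ and $0\le t\le1/2$. This holds for $t=0$. By (S.6), $\rho_i-\xi_i\prec q$.

We first show that the discrepancies of a $u$-set $J$ lie within $O_\prec(q)$ of $c(u)$. For $t=0$ this follows from $\xi_i\prec1$. Otherwise take $0<\epsilon<t$. If $J$ contained an index with $\xi_i>c(u)+2N^\epsilon q$, then with high probability it would contain every $j$ with $\xi_j\le c(u)+N^\epsilon q$. By (S.4), there are at least $un+C^{-1}N^{1+\epsilon}q$ such indices, which contradicts the size of $J$. The other side is symmetric.

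It remains to reach $t=1/2$. This is immediate if $u_0=1$. Otherwise, let $H^*$ index the $|H|$ smallest $\xi_i$, and let $c^*$ be the largest of these values. By (S.4), $|H^*\triangle H^0|\prec\sqrt N$ and $c^*-c_0\prec N^{-1/2}$.

Put $\Delta=1_H-1_{H^*}$ and $k=\|\Delta\|^2$. The entries of $\Delta$ sum to zero and $H$ is a $u_0$-set, so $\sum_i\Delta_i\rho_i\le kO_\prec(N^{-1})$. By (S.6) and Lemma 2,

$$\begin{aligned}\sum_i|\Delta_i||\xi_i-c^*|=\sum_i\Delta_i\xi_i&\le\frac{2(\Delta^\top g1_{H^*}+\Delta^\top g\Delta)}{|H|-1}+kO_\prec(N^{-1})\\&\le kO_\prec(N^{-1/2}+N^{-\delta}q).\end{aligned}$$

By (S.4), at most $Cny+O_P(\sqrt n)$ of the $\xi_i$ lie within $y$ of $c^*$. So when $k\ge N^{1/2+\epsilon}$, the left side is at least $k^2/(Cn)$ with high probability. It follows that $|H\triangle H^0|\prec N\max(N^{-1/2},N^{-\delta}q)$. Finitely many repetitions give $t=1/2$. ∎

### S.3 The contribution of a cut point

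**Lemma 4** *Let $u\in\{u_-,u_+\}\cap(0,1)$ and $c=c(u)$, and let $J$ be a $u$-set. Within the sample, put $r_i=n^{-1/2}(w1_{S^0})_i$. Then*

$$n^{-1/2}\sum_i\big(1\{i\in J\}-1\{\xi_i\le c\}\big)r_i=\phi(c)\eta+o_P(1),\qquad \eta=\frac{2\pi\,tr(B\Sigma^2)}{s\sqrt p}.$$

*Proof.* Put $K=N^{\delta/20}$, $\omega=K^{-3}$, and

$$x_i=\sqrt n(\xi_i-c),\qquad y_i=\frac{2}{u_0s\sqrt n}\sum_{j\ne i}V_i^\top\zeta_j^0,\qquad \mathcal B=\{i:|x_i|\le K\}.$$

Then $|\mathcal B|=O_P(K\sqrt n)$. With high probability, $\max_i|r_i|\le K$ by (S.6), and only indices in $\mathcal B$ contribute to the sum by Lemma 3.

*Step 1: a law of large numbers.* Let $(G_1,G_2)$ be centered normal with covariance $\eta$ and variances $4tr(\Sigma^2)/(u_0s^2)$ and $\gamma\,tr\{(B\Sigma)^2\}/p$. Both variances are of order 1. This law exists by the Cauchy–Schwarz inequality, since $\pi^2\le\gamma/u_0$.

Suppose that $F(x,y,r)$ and its derivatives in $(y,r)$ up to order three are bounded by $CK^{10}$, and put $\bar F(x)=EF(x,G_1,G_2)$. We claim that

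$$E\Big[n^{-1/2}\sum_{i\in\mathcal B}\{F(x_i,y_i,r_i)-\bar F(x_i)\}\Big]^2\le CK^{23}N^{-2\delta}=CK^{-17}. \tag{S.8}$$

The diagonal terms contribute at most $CK^{21}n^{-1/2}$. For $i\ne j$, condition on $X_i$ and $X_j$. Up to $O_*(n^{-1/2})$, the vector $(y_i,r_i,y_j,r_j)$ is then $n^{-1/2}$ times a sum of $n-2$ independent centered vectors, whose conditional third absolute moments are $O_*(1)$.

By (S.1) and (S.5), the conditional covariance matrix of each summand is within $O_*(p^{-1/2})$ of that of two independent copies of $(G_1,G_2)$. For example, its $(y_i,r_i)$ entry is

$$\frac{2}{u_0s\sqrt p}V_i^\top E(\zeta^0\zeta^\top)BU_i=\eta+O_*(p^{-1/2}).$$

Lindeberg replacement, followed by interpolation between the two normal laws, shows that the product of the $i$th and $j$th terms in braces has conditional expectation $K^{20}O_*(N^{-2\delta})$. We have $P(i,j\in\mathcal B)\le CK^2/n$, and Hölder's inequality costs at most one further factor $K$. Summing over pairs proves (S.8).

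Let $\mathcal T=\omega\mathbb Z\cap[-K/2,K/2]$, which has $O(K^4)$ points. By (S.8), for any family of such functions indexed by $\mathcal T$, the largest of the corresponding normalized sums is $O_P(K^{-2})$ in absolute value.

*Step 2: smoothing the selection.* We have $\sqrt n(\rho_i-c)=x_i-y_i+e_i$, where

$$e_i=-\frac{2\sqrt n}{|H|-1}\{g(1_H-1_{H^0})\}_i+O_\prec(N^{-1/2}).$$

Lemmas 2 and 3 give $\sum_{i\in\mathcal B}e_i^2\prec K^2N^{1/2-2\delta}$. Hence only $O_P(\sqrt nK^{-2})$ indices in $\mathcal B$ have $|e_i|>\omega$.

By Lemma 3 and (S.4), $\sqrt n(\max_{i\in J}\rho_i-c)\prec1$. With high probability this quantity is therefore within $\omega$ of some $\tau\in\mathcal T$. Let $\chi$ be a fixed smooth distribution function of a law on $[-1,1]$. By the definition of a $u$-set, with high probability,

$$1\{i\in J\}=\chi\{(\tau+y_i-x_i)/\omega\}$$

for all $i$ such that $|e_i|\le\omega$ and $|\tau+y_i-x_i|>3\omega$.

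Apply Step 1 to a smooth function lying between the indicators of $|\tau+y-x|\le3\omega$ and $|\tau+y-x|\le4\omega$. Its normal average is at most $C\omega$, since $G_1$ has a bounded density. Thus the second requirement also fails for only $O_P(\sqrt nK^{-2})$ indices in $\mathcal B$.

Up to $O_P(K^{-1})$, the sum in the lemma is therefore $n^{-1/2}\sum_{i\in\mathcal B}F_\tau(x_i,y_i,r_i)$, where

$$F_\tau(x,y,r)=\big[\chi\{(\tau+y-x)/\omega\}-1\{x\le0\}\big]\,[r]_K.$$

Here $[r]_K$ is a smooth truncation that equals $r$ on $[-K,K]$, is bounded by $2K$, and has bounded derivatives. By Step 1, we may replace $F_\tau(x_i,y_i,r_i)$ by $\bar F_\tau(x_i)$.

*Step 3: evaluation.* By Gaussian integration by parts, $\bar F_\tau(x)=\eta\,k(x-\tau)$, up to an error smaller than any power of $N$, where

$$k(v)=E[\omega^{-1}\chi'\{(G_1-v)/\omega\}].$$

The function $k$ is a probability density with uniformly bounded variation and Gaussian tails. We may therefore extend the sum from $\mathcal B$ to all $i$.

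The mean of $n^{-1/2}\sum_ik(x_i-\tau)$ is $\sqrt nEk\{\sqrt n(\xi-c)-\tau\}$, and this is $\phi(c)+o(1)$ uniformly over $\mathcal T$. Under C4(b), this follows from the uniform convergence of the density of $\xi$. Under C4(a), integration by parts and Lemma 1 show that replacing $\xi$ by a standard normal variable costs $O(\sqrt{n/p})=o(1)$. The variance is $O(n^{-1/2})$, and $K^4n^{-1/2}\to0$. Chebyshev's inequality and a union bound over $\mathcal T$ complete the proof. ∎

### S.4 Proof of Theorem 1

Put $\nu^*=\mu_1+\theta_1-\mu_2-\theta_2$ and $\Lambda^*=\nu^{*\top}W\nu^*/\sigma$. Under C4(b), $\Lambda^*=\Lambda$. Under C4(a),

$$(\sqrt{\Lambda^*}-\sqrt\Lambda)^2\le C\|W\|/(p\sigma)\le CNp^{-5/4}\to0.$$

Let $Q(M)$ be the statistic (2.1) with weight matrix $M$, computed from the retained $U_i$, and let $\bar U_\ell$ be their means. Then

$$\mathrm{RID}=\sigma\Lambda^*+2\nu^{*\top}W(\bar U_1-\bar U_2)+Q(aa^\top)+Q(B).$$

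*The linear and rank-one terms.* For deterministic $v$, Lemma 3 and (S.1) give $v^\top\bar U_\ell\prec\|v\|N^{-1/2}$. Since $\|W\nu^*\|^2\le\|W\|\sigma\Lambda^*$, the linear term is $\prec\sigma p^{-1/8}\sqrt{\Lambda^*}$. Similarly, $Q(aa^\top)\prec\|a\|^2/N\le C\sigma p^{-1/4}$. Both terms are $o_P\{\sigma(1+\Lambda)\}$.

*The main term.* In its U-statistic form,

$$\frac{Q(B)}{\sqrt p}=\sum_{\ell=1}^2\frac{1_{S_\ell}^\top w1_{S_\ell}}{|S_\ell|(|S_\ell|-1)}-\frac{2\cdot1_{S_1}^\top w1_{S_2}}{|S_1||S_2|}.$$

Write $1_{S_\ell}=1_{S_\ell^0}+\Delta_\ell$. Lemmas 2 and 3 give $\Delta_\ell^\top w\Delta_{\ell'}\prec N^{1-\delta}$. By (S.7) and Lemma 4,

$$\Delta_\ell^\top w1_{S_\ell^0}=h_\ell\lambda_\ell\eta_\ell+o_P(N).$$

Conditional on the first sample and its selection, $\Delta_1^\top w1_{S_2^0}$ has mean zero and variance at most

$$\frac{CN}{p}\Big\|B^{1/2}\sum_i\Delta_{1i}U_i\Big\|^2\prec\frac Np(\sqrt N\,p+N\sqrt p)\le2N^{2-2\delta}.$$

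It is therefore $o_P(N)$, and so is $\Delta_2^\top w1_{S_1^0}$. Also $1_{S_\ell^0}^\top w1_{S_{\ell'}^0}=O_P(N)$ and $|S_\ell|/h_\ell\to1$ in probability. Let $t_i=1/h_1$ in the first sample and $t_i=-1/h_2$ in the second. We obtain

$$Q(B)=Q^0+2\sqrt p\sum_\ell\frac{\lambda_\ell\eta_\ell}{h_\ell}+o_P(\sigma)=Q^0+\sigma b+o_P(\sigma),\qquad Q^0=\sum_{i\ne j}t_it_j\zeta_i^\top B\zeta_j.$$

By (S.5) and $\|aa^\top\|_F=o(\sqrt p)$, we have $\mathrm{Var}(Q^0)/\sigma^2\to1$.

We now apply de Jong (1987, Proposition 3.2). It states that a sum $\sum_{i<j}Y_{ij}$ of degenerate kernels of independent variables, with variance tending to 1, is asymptotically $\mathcal N(0,1)$ if the following sums over distinct indices tend to zero:

$$\sum EY_{ij}^4,\qquad \sum EY_{ij}^2Y_{ik}^2,\qquad \sum EY_{ij}Y_{jk}Y_{kl}Y_{li}.$$

Here $Y_{ij}=2t_it_j\zeta_i^\top B\zeta_j/\sigma=O_*(N^{-1})$, so the first two sums are $O(N^{-2})$ and $O(N^{-1})$. Each term of the third is $O(N^{-4}p^{-2})$ times the trace of a product of $p\times p$ matrices of bounded norm, so that sum is $O(p^{-1})$. Hence $G_N=Q^0/\sigma\xrightarrow{\mathscr D}\mathcal N(0,1)$.

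*The variance estimator.* Since $\|W\|_F=O(\sqrt p)$, (S.1) and Lemma 3 give

$$U_i^\top WU_j\prec\sqrt p\ \ (i\ne j),\qquad \sum_{j\in S_\ell\setminus\{i\}}U_i^\top WU_j\prec\sqrt{Np},$$

and $U_i^\top WU_i=tr(W\Sigma_\ell)+O_\prec(\sqrt p)$ for $i$ in sample $\ell$. The traces cancel in $\bar U_\ell^\top W(U_i-\bar U_{\ell(i,j)})$. Therefore $v_{ij}=U_i^\top WU_j+O_\prec(\sqrt{p/N})$.

Replacing each $S_\ell$ by $S_\ell^0$ changes the average of $(U_i^\top WU_j)^2/p$ by $O_\prec(N^{-1/2})$. The kernel $(\zeta_i^\top W\zeta_j)^2/p$ has a bounded second moment, so its average over pairs has variance $O(1/N)$. By (S.5) and $\|W\|=O(p^{1/4})$, its mean is $\gamma_\ell\gamma_{\ell'}tr(W\Sigma_\ell W\Sigma_{\ell'})/p+o(1)$. Thus $\hat t_{\ell\ell'}=tr(W\Sigma_\ell W\Sigma_{\ell'})+o_P(p)$, and $\hat\sigma/\sigma\to1$ in probability.

This proves the expansion of $T$. The rejection probability follows by passing to subsequences along which $b$ converges and $\Lambda$ converges in $[0,\infty]$. ∎

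### S.5 Proofs of the corollaries

*Corollary 1.* In (i), each $\lambda_\ell\pi_\ell$ is a positive constant. Since $tr(B\Sigma_\ell^2)\asymp p$, $s_\ell\asymp\sqrt p$ and $\sigma\asymp\sqrt p/N$, we get $\liminf b>0$, while $\Lambda\ge0$.

In (ii), we may rescale $W$ so that $B=I$. Then $\kappa_\ell=0$ and $s_\ell=\sqrt2\|\Sigma_\ell\|_F$. Proportionality gives $\sigma\sim\sqrt2\sum_\ell\|\Sigma_\ell\|_F/h_\ell$. Hence $\Lambda=0$ and $b\to2\lambda\pi$. ∎

*Corollary 2.* Let $m_3$ be the common third moment and $A=\Gamma_1^\top\Gamma_1$. Independence of the components gives

$$\kappa_1=\frac{m_3}{s_1}\Gamma_1(A_{11},\dots,A_{pp})^\top,\qquad \kappa_2=t\kappa_1,\qquad \nu=\lambda(t-1)\kappa_1.$$

The $A_{kk}$ are bounded below. The $j$th row of $\Gamma_1$ is nonnegative, so its sum is at least its norm $(\Sigma_1)_{jj}^{1/2}$, which is also bounded below. All components of $\nu$ therefore have the same sign and absolute value at least $C^{-1}p^{-1/2}$. As $\|\nu\|\le C$, we obtain $\nu^\top B\nu\asymp1$ and $(a^\top\nu)^2\asymp p\alpha^2$. The remaining assertions follow from Theorem 1. ∎

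*Corollary 3.* A balanced rule has $\lambda=0$, so $b=0$ and $\nu=\mu_1-\mu_2$. Any other rule has $\lambda\ne0$. In the model of Corollary 2 with $N\asymp p^{3/4}$, its size tends to 1. ∎

### S.6 Proof of Theorem 2

We begin with a deterministic fact. Consider at least $h$ original points of diameter $D$, together with at most $h/3$ added points at distance greater than $4D$ from all of them. Then an $h$-subset with the exchange property of Step 1 contains no added point.

Suppose instead that it contains $j\ge1$ added points. Take an original point $x$ outside the subset. Let $o$ be the added point in the subset farthest from $x$, at distance $R>4D$. Exchanging $o$ for $x$ reduces the sum over unordered pairs by at least

$$(h-j)\{(R-D)^2-D^2\}-(j-1)R^2\ge\Big(\frac{h-j}{2}-j+1\Big)R^2>0,$$

which is a contradiction.

It follows that $H$ contains only original points. The original scores then lie in $[0,D^2]$, and the added scores exceed $16D^2$. The same fact, applied to the scores on the real line, shows that $S$ contains only original points.

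We may therefore work with the original sample of size $n$, using the fractions $u_0=(n+k)/(2n)$ and $\gamma'=\gamma(n+k)/n$. Both stay in a compact subset of $(0,1)$. It suffices to verify (S.7) with $u_\pm=(1\pm\gamma')/2$, because the proof of Theorem 1 uses Step 3 only through (S.7).

After a common affine transformation, the scores are $\rho_i+O_\prec(N^{-1})$. By Lemmas 1 and 3 and $N=O(p)$, their empirical distribution function is uniformly within $O_\prec(N^{-1/2})$ of $\Phi$. Let $M$ be the mean of the retained scores, and let $R\prec1$ be their largest distance from $M$. Every score in $(M-R,M+R)$ is retained, since otherwise an exchange would reduce the variance. Hence

$$\int_{M-R}^{M+R}\phi(x)\,dx=\gamma'+O_\prec(N^{-1/2}),\qquad \int_{M-R}^{M+R}(x-M)\phi(x)\,dx\prec N^{-1/2}.$$

Together these relations show that $|M|\le C$ with high probability. The first then gives $C^{-1}\le R\le C$. The second integral equals

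$$-2\phi(M)\int_0^Ry\,e^{-y^2/2}\sinh(My)\,dy,$$

whose absolute value is at least $|M|/C$. Therefore $M\prec N^{-1/2}$. The numbers of original observations deleted below and above $M$ are thus both $n(1-\gamma')/2+O_\prec(\sqrt N)$. This is (S.7) with $\lambda=0$, and (2.2) follows. ∎
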